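# Approximation Schemes for Steiner Tree in Partially Doubling Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instance of the metric Steiner tree problem consists of $n$ terminals $X$ and $m$ optional Steiner points $Y$. The problem is APX-hard, but it has an approximation scheme when $X\cup Y$ has bounded doubling dimension. Driemel, Höckendorff, Psarros, Sohler and Yue [DHPSY26] recently showed that for $k$-median it suffices that one of the two sides, clients or centers, is doubling. We prove the same for Steiner tree, although a tree also uses edges inside the high-dimensional side.

Let $t=O(\mathrm{ddim}^2+\mathrm{ddim}/\varepsilon^2)$. If only $Y$ has doubling dimension at most $\mathrm{ddim}$, we turn a minimum spanning tree of $X$ into a $(1+\varepsilon)$-approximate Steiner tree in time $2^{2^t}\tilde O(n+m)$. If only $X$ does, we compute a $(1+\varepsilon)$-approximation in time $2^{2^t}\tilde O(n+m^2)$ and a $(5/3+\varepsilon)$-approximation in time $2^{2^t}\tilde O(n+m)$. By a known query lower bound, both the exponent of $m$ and the ratio $5/3$ are optimal. We also obtain a near-linear time scheme for Euclidean Steiner tree on doubling point sets in any ambient dimension.

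All algorithms are deterministic. The main tool is a separator theorem whose cost is amortized over all distance scales.

## 1 Introduction

Many optimization problems on metric spaces distinguish points that must be served from points that may be used to serve them. In clustering these are clients and centers. In network design the basic example is the Steiner tree problem, where terminals must be connected and Steiner points may serve as junctions.

In general metrics, Steiner tree is APX-hard [BP89] and can be approximated within $\ln 4+\varepsilon$ [BGRS13]. Approximation schemes are known in fixed-dimensional Euclidean space [Aro98] and in doubling metrics [CHJ18, BG21]. These schemes need the terminals and the Steiner points together to be low-dimensional.

Driemel et al. [DHPSY26] weakened the corresponding assumption for $k$-median and facility location. Their schemes work in *partially doubling* metrics, where one of the two sides is arbitrary. A clustering, however, only uses distances between the two sides, so every distance it pays for has a low-dimensional endpoint. This suggests the following question.

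> Is one doubling side still enough when the solution can move around inside the other side, as a Steiner tree does?

There is reason for doubt, especially when the terminals are the arbitrary side. These instances include every finite metric (take $Y=\emptyset$), so the traveling salesman and Steiner forest problems are APX-hard on them. We show that for Steiner tree the answer is nevertheless yes, for either choice of the doubling side. To our knowledge, no approximation scheme was known in either case.

### 1.1 Problem Definitions

Let $(X\cup Y,\mathbf d)$ be a finite metric space, where $X$ is a set of $n\ge2$ *terminals* and $Y$ is a disjoint set of $m$ *Steiner points*. A Steiner tree is a tree whose vertex set contains $X$ and is contained in $X\cup Y$. The cost of a graph is its total edge length, and $\mathrm{opt}$ is the minimum cost of a Steiner tree.

The doubling dimension $\mathrm{ddim}(S)$ is the least number such that every ball of $(S,\mathbf d)$ can be covered by $2^{\mathrm{ddim}(S)}$ balls of half the radius. Our algorithms receive an upper bound $\mathrm{ddim}\ge1$ for one of the two sides. We use the real RAM model, and a distance evaluation takes constant time except in Section 7. Throughout, $\varepsilon\in(0,\frac12]$ and
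$$t=O\big(\mathrm{ddim}^2+\mathrm{ddim}/\varepsilon^2\big).$$

### 1.2 Our Results

Our main result makes no assumption on the terminals.

**Theorem 1.1.** *There is a deterministic algorithm that, given an instance with $\mathrm{ddim}(Y)\le\mathrm{ddim}$ and a minimum spanning tree of $X$, computes a $(1+\varepsilon)$-approximate Steiner tree in time $2^{2^t}(n+m)\log^2(n+m)$.*

Computing the spanning tree adds $O(n^2)$ time. This is unavoidable, since for $Y=\emptyset$ finding any constant-factor approximate tree takes $\Omega(n^2)$ distance queries [Ind99].

The second result makes no assumption on the Steiner points.

**Theorem 1.2.** *There are deterministic algorithms that, given an instance with $\mathrm{ddim}(X)\le\mathrm{ddim}$, compute*

1. *a $(1+\varepsilon)$-approximate Steiner tree in time $2^{2^t}(n+m^2)\log^2(n+m)$;*
2. *a $(5/3+\varepsilon)$-approximate Steiner tree in time $2^{2^t}(n+m)\log^2(n+m)$.*

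Chen, Khanna and Tan [CKT23, Theorem 1] proved that, for every fixed $\eta\in(0,2/3)$, estimating $\mathrm{opt}$ within a factor $5/3-\eta$ takes $\Omega(m^2)$ queries. This holds for randomized algorithms and a constant number of terminals, hence for constant $\mathrm{ddim}(X)$. So Theorem 1.2 determines the complexity for doubling terminals up to logarithmic factors: it is $n+m^2$ for every fixed ratio in $(1,5/3)$, while near-linear time suffices for every larger ratio.

The term $m^2$ disappears when Steiner points can be placed freely in Euclidean space.

**Theorem 1.3.** *Given $n$ points $X\subset\mathbb R^d$ with $\mathrm{ddim}(X)\le\mathrm{ddim}$, a $(1+\varepsilon)$-approximate Euclidean Steiner tree, with Steiner points anywhere in $\mathbb R^d$, can be computed deterministically in time $2^{2^t}\,dn\log^2n$.*

Without the doubling assumption this problem is APX-hard [Bar26]. In Section 7 we also obtain a scheme for connecting arbitrary polygonal curves through Steiner curves of bounded complexity under the discrete Fréchet distance.

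Some doubly exponential dependence on $\mathrm{ddim}$ is necessary under the Exponential Time Hypothesis, because the problem is APX-hard and every instance has $\mathrm{ddim}\le\log_2(n+m)$. Our dependence on $1/\varepsilon$ is also doubly exponential, which is worse than in the fully doubling case [BG21]. We do not know whether this is needed.

### 1.3 Technical Overview

We describe the case of arbitrary terminals. The proxy sets of [DHPSY26] capture how a terminal sees $Y$, but not how it sees other terminals. Arbitrarily many chains of terminals may enter one ball of $Y$ while staying far from each other, and they cannot be cheaply routed through a few portals. We therefore use no portals. We start from a spanning tree $M$ of $X$ and maximize the amount that Steiner points save on it.

**Separating the scales.** By the theorem of Borchers and Du [BD97], it suffices to add trees with a bounded number of terminals. The saving is an integral, over thresholds $\tau$, of the number of mergers among the components formed by the edges of $M$ of length at most $\tau$. An added tree contributes essentially only at thresholds comparable to its cost. Shifting in the style of Baker [Bak94] then splits the problem into independent *bands* of scales.

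**Separating one band.** Inside a band, we contract the components formed by shorter edges into *atoms*. We then give up on a few atoms by treating them as already connected to each other. We call this *grounding*. It can only underestimate the saving, and the loss per atom is at most the top scale of the band. The aim is to leave independent pieces that have few atoms or small diameter, since such pieces can be solved exactly.

**Paying for long atoms.** The obstacle is that atoms can be very long and can tie distant places together. Charging an atom to its length fails, because the same stretch of $M$ may be charged in every band. Instead we track the weight of the current forest minus the sum of the diameters of its components. This potential never decreases as the threshold grows, and it never exceeds the weight of $M$. It increases whenever *three* long components pass through one small ball. So all but two long components per ball can be paid for, and the doubling side bounds the number of balls.

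### 1.4 Further Related Work

Besides [DHPSY26], one-sided doubling assumptions appear in nearest neighbor search [HK13], in terminal spanners and embeddings [EN18], and in Euclidean facility location [HJKY25].

The closest result on Steiner tree is by Bartal and Gottlieb [BG21], who obtain time $N(\log N)^{(1/\varepsilon)^{O(\mathrm{ddim}^2)}}$ when all $N$ points form a doubling metric. They also use a potential built from diameters, there to bound the weight of a candidate graph with the help of light spanners.

Several other ingredients are borrowed. Measuring savings against a spanning tree is due to Zelikovsky [Zel93] and Berman and Ramaiyer [BR94]. Expressing its weight through component counts is standard in sublinear algorithms [CRT05, CS09]. Chen et al. [CKT23] look for savings one scale at a time in order to beat the factor $2$. Removing dense balls from the bottom up follows Bartal, Gottlieb and Krauthgamer [BGK16], and our treatment of small and large objects resembles the separators for low-density families in [HQ17]. Our atoms need not have low density, and the amortization in Section 4 takes the place of that assumption.

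## 2 Preliminaries

Let $Z\in\{X,Y\}$ be the doubling side, and let $B(p,\rho)$ be the closed ball in $X\cup Y$. It suffices to prove the ratios $1+O(\varepsilon)$ and $5/3+O(\varepsilon)$, so we assume $\varepsilon=1/q$ for an integer $q\ge2$. Put
$$k=2^q,\qquad \theta=4^q,\qquad K=\theta^q .$$
The letter $f$ denotes a quantity bounded by $2^{O(\mathrm{ddim}^2+\mathrm{ddim}\cdot q^2)}$, whose value may change between occurrences. Thus $2^f$ has the form $2^{2^t}$.

### 2.1 Nets

We use the doubling assumption only through the following standard fact, which passes to subsets of $Z$.

**Lemma 2.1** (Packing, see [GKL03]). *Let $\Delta\ge\rho>0$. A subset of $Z$ with diameter at most $\Delta$ and pairwise distances greater than $\rho$ has at most $(4\Delta/\rho)^{\mathrm{ddim}}$ points.*

A *$\rho$-net* of $Z$ is a subset with pairwise distances greater than $\rho$ that is within distance $\rho$ of every point of $Z$. The next lemma is a version of navigating nets [KL04].

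**Lemma 2.2.** *Let $\Delta\ge\operatorname{diam}(X\cup Y)$ and $0<\rho_{\min}\le\Delta$. In time $f\cdot(n+m)\log(2\Delta/\rho_{\min})$ one can compute, for all powers of two $\rho\ge\rho_{\min}$, a $\rho$-net $Z_\rho$ of $Z$ and the lists*
$$\mathcal L_\rho(v)=Z_\rho\cap B(v,2K\rho),\qquad v\in X\cup Y.$$
*Each list has at most $f$ points.*

*Proof.* For all $\rho\ge\Delta$ use the same single point. Given level $2\rho$, build $Z_\rho$ greedily, and give each chosen point a parent in $Z_{2\rho}$ within distance $2\rho$. A chosen point within distance $2K\rho$ of $v$ has its parent in $\mathcal L_{2\rho}(v)$. So both the greedy test for $v$ and the computation of $\mathcal L_\rho(v)$ inspect only children of points of $\mathcal L_{2\rho}(v)$. By Lemma 2.1 there are $K^{O(\mathrm{ddim})}$ of these. ∎

### 2.2 Skeletons and Links

Kruskal's algorithm gives the following formula.

**Fact 2.3.** *In a connected graph with nonnegative edge weights, let $c_\tau$ be the number of components formed by the edges of weight at most $\tau$. A minimum spanning tree has weight $\int_0^\infty(c_\tau-1)\,d\tau$.*

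**Definition 2.4.** A *skeleton* is a spanning tree $M$ of $X$ such that, for all $x,x'\in X$, every edge on the path from $x$ to $x'$ in $M$ has length at most $(1+\varepsilon)\mathbf d(x,x')$. We write $W=\mathrm{cost}(M)$, and $M_\tau$ for the forest on $X$ formed by the edges of $M$ of length at most $\tau$.

A minimum spanning tree is a skeleton. By Fact 2.3, every skeleton is a $(1+\varepsilon)$-approximate minimum spanning tree. Since the minimum spanning tree of $X$ costs at most $2\,\mathrm{opt}$, we have
$$\mathrm{opt}\le W\le3\,\mathrm{opt}.$$

In Sections 3–5 a skeleton is given. We discard the Steiner points at distance more than $W$ from a fixed terminal, since no optimal tree uses them. If none remain, we return $M$. Now $\operatorname{diam}(X\cup Y)\le2W$, and we apply Lemma 2.2 with $\Delta=2W$ and $\rho_{\min}=\varepsilon W/(2nK)$.

A *link* is a connected graph on a subset of $X\cup Y$ that contains a terminal. The cost of a family of links is the sum of their costs. For questions of connectivity we identify a link with its set of terminals, so that a family of links is a hypergraph on $X$.

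A link is *full* if it is a tree whose leaves are exactly its terminals and which has no vertex of degree two. A full link with at most $k$ terminals has fewer than $2k$ edges. It is either a single edge or has no edge between two terminals.

**Theorem 2.5** ([BD97], [Zel93]). *There is a family of full links, each with at most $k=2^q$ terminals, that connects $X$ and costs at most $(1+1/q)\,\mathrm{opt}$. There is also such a family with at most three terminals per link and cost at most $\frac53\,\mathrm{opt}$.*

For a family $H$ of links, or of subsets of $X$, let $\kappa_\tau(H)$ be the number of components of the hypergraph $M_\tau\cup H$ on $X$. Define
$$\mathrm{rk}_\tau(H)=\kappa_\tau(\emptyset)-\kappa_\tau(H).$$
This is the rank of a union of cliques in the graphic matroid with $M_\tau$ contracted. It is therefore monotone and submodular in $H$.

## 3 Reduction to Bands of Scales

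Fix a *shift* $a\in\{0,\dots,q-1\}$. For $j\in\mathbb Z$, *band* $j$ is the interval $[r_j,R_j)$, where
$$r_j=\theta^{a+jq},\qquad R_j=r_{j+1}=Kr_j .$$
A band is *relevant* if $R_j>\varepsilon W/n$ and $r_j<W$. There are $O(\log n)$ relevant bands, and sums over $j$ range over these. The *gain* of a family of links in band $j$ is
$$\mathrm{gain}_j(H)=\int_{r_j}^{R_j}\mathrm{rk}_\tau(H)\,d\tau-\mathrm{cost}(H).$$

**Lemma 3.1.** *Let $H_j$ be a family of links for each relevant band. Completing their union with edges of $M$ by Kruskal's algorithm yields a Steiner tree of cost at most $W-\sum_j\mathrm{gain}_j(H_j)$.*

*Proof.* Let $H$ be the union. By Fact 2.3, the added edges cost
$$\int_0^\infty(\kappa_\tau(H)-1)\,d\tau=W-\int_0^\infty\mathrm{rk}_\tau(H)\,d\tau .$$
The bands are disjoint, and $\mathrm{rk}_\tau(H)\ge\mathrm{rk}_\tau(H_j)\ge0$. Any spanning tree of the resulting connected graph satisfies the bound. ∎

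When the band is fixed we write $r,R$ for $r_j,R_j$.

**Definition 3.2.** Fix a relevant band.

- An *atom* is the vertex set of a component of $M_r$.
- A *band edge* is an edge of $M$ with length in $(r,R]$. An atom is *active* if it is incident to a band edge.
- A terminal is *exposed* if it is within distance $R$ of $Z_{r/2}$.
- A link is *admissible* if it costs at most $R$, contains a Steiner point, has no edge between two terminals, has all its terminals in active atoms, and has all its vertices from $Z$ in $Z_{r/2}$.

An admissible link contains a point of $Z_{r/2}$. Its terminals are therefore exposed, and they are pairwise within distance $R$.

**Lemma 3.3.** *Let $H^*$ be either family from Theorem 2.5. For some shift there are families $H_j$ of links admissible for band $j$ such that*
$$W-\sum_j\mathrm{gain}_j(H_j)\le(1+3\varepsilon)\,\mathrm{cost}(H^*)+2\varepsilon W .$$
*Each of these links arises from a different link of $H^*$. It has at most twice the cost of that link, and no more terminals or Steiner points.*

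*Proof.* Order $H^*$ arbitrarily. Let $\mu_\tau(C)$ be the increase of $\mathrm{rk}_\tau$ when the link $C$ is added to its predecessors. Submodularity gives
$$\mathrm{rk}_\tau(H')\ge\sum_{C\in H'}\mu_\tau(C)\qquad\text{for all }H'\subseteq H^*. \tag{1}$$
Since $H^*$ connects $X$, we have $\sum_C\mu_\tau(C)=\kappa_\tau(\emptyset)-1<n$. So the numbers $\phi(C)=\int_0^\infty\mu_\tau(C)\,d\tau$ sum to $W$.

Write $c=\mathrm{cost}(C)$. The value $\mu_\tau(C)$ is less than the number of terminals of $C$. It is zero for $\tau\ge(1+\varepsilon)c$, because $M$ is a skeleton.

Define $i(C)$ by $\theta^{i(C)}<2c\le\theta^{i(C)+1}$. Choose the shift $a$ so that the links with $i(C)\equiv a\pmod q$ have total $\phi$-value at most $\varepsilon W$, and discard these links. Assign every other link to the band $j$ with $a+jq<i(C)<a+(j+1)q$. Since $2q\le2^q$,
$$r_j<2c/\theta\le\varepsilon c/k\qquad\text{and}\qquad R_j\ge2c. \tag{2}$$
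Setting $\phi'(C)=\int_{r_j}^{R_j}\mu_\tau(C)\,d\tau$, we obtain
$$\phi(C)\le\phi'(C)+kr_j\le\phi'(C)+\varepsilon c. \tag{3}$$

We discard three more kinds of links.

- Single edges between two terminals. These have $\phi(C)\le(1+\varepsilon)c$.
- Links with $\phi'(C)=0$. By (3), these have $\phi(C)\le\varepsilon c$.
- Links with $R_j\le\varepsilon W/n$. For these, $\mu_\tau(C)=0$ when $\tau\ge\varepsilon W/n$, so their total $\phi$-value is at most $\varepsilon W$.

Consider a remaining link $C$. Since $\phi'(C)>0$, its terminals do not all lie in one atom. In particular $r_j<W$, so its band is relevant. By (2), its terminals lie in one component of $M_{R_j}$. This component has at least two atoms, so all its atoms are active.

Move every vertex of $C$ that lies in $Z$ to a nearest point of $Z_{r_j/2}$. Each edge grows by at most $r_j$, so the new cost is at most
$$c+2kr_j\le(1+2\varepsilon)c\le2c\le R_j.$$
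A moved terminal stays in its atom, because $(1+\varepsilon)r_j/2\le r_j$. Thus the moved link is admissible, and moving changes no rank at thresholds $\tau\ge r_j$.

Let $H_j$ consist of the moved links of band $j$. By (1) and (3),
$$\mathrm{gain}_j(H_j)\ge\sum_C\big(\phi(C)-(1+3\varepsilon)\,\mathrm{cost}(C)\big),$$
where $C$ ranges over the remaining links of band $j$. Subtract these inequalities from $W=\sum_{C\in H^*}\phi(C)$ and use the bounds for the discarded links. ∎

## 4 A Separator Theorem Amortized over Scales

The results of this section hold for both choices of $Z$.

**Lemma 4.1.** *Fix a shift. For each relevant band $j$ one can, in time $f\cdot(n+m)\log n$, mark $g_j$ active atoms as* grounded *and partition the other active atoms into* pieces *such that:*

- *(a) No band edge joins two different pieces.*
- *(b) Exposed terminals in different pieces are at distance greater than $R_j$.*
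- *(c) Every piece has at most $f$ atoms or has diameter at most $Dr_j$, where $D=2^{O(\mathrm{ddim}+q^2)}$.*
- *(d) $\sum_jR_jg_j\le7\varepsilon W$.*

### 4.1 The Excess of the Skeleton

For a partition of $X$, let $\Phi$ be the sum of the diameters of its parts, measured in $\mathbf d$. Let $\Phi_\tau$ be its value for the components of $M_\tau$, and define the *excess*
$$\mathrm{ex}(\tau)=\mathrm{cost}(M_\tau)-\Phi_\tau .$$

**Lemma 4.2.** *The excess is nondecreasing and takes values in $[0,W]$. Moreover, let $0\le r\le\sigma$, and suppose that $3h$ pairwise disjoint subsets of $X$ are grouped into $h$ triples such that:*

1. *each set is a union of components of $M_r$, induces a connected subgraph of $M_\sigma$, and has diameter at least $\sigma$;*
2. *each triple has three points, one from each set, with pairwise distances at most $\sigma/2$.*

*Then $h\sigma/2\le\mathrm{ex}(\sigma)-\mathrm{ex}(r)$.*

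*Proof.* We transform the components of $M_r$ into those of $M_\sigma$ in three stages. Merging two parts joined by an edge increases $\Phi$ by at most the length of that edge.

First merge along the edges of $M_\sigma$ inside the given sets. Each given set is now a part.

Next merge the three sets of each triple. Two points of their union lie in at most two of the sets. Their distance is at most the sum of those two diameters plus $\sigma/2$, and the third diameter is at least $\sigma$. So each triple decreases $\Phi$ by at least $\sigma/2$. The merged part lies in one component of $M_\sigma$, because $M$ is a skeleton and $(1+\varepsilon)\sigma/2\le\sigma$.

Finally merge along edges of $M_\sigma$ that still join different parts.

The result is the partition into components of $M_\sigma$. We used only edges of $M_\sigma\setminus M_r$, each at most once. Hence
$$\Phi_\sigma\le\Phi_r+\mathrm{cost}(M_\sigma)-\mathrm{cost}(M_r)-h\sigma/2,$$
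which is the claimed inequality. The case $h=0$ gives monotonicity. Finally, $\mathrm{ex}(0)=0$ and $\mathrm{ex}(\tau)\le\mathrm{cost}(M_\tau)\le W$. ∎

### 4.2 Construction of the Pieces

Let $\delta=\varepsilon/K$ and $\lambda=80^{\mathrm{ddim}}$. Let $L$ be the least power of two with $L\ge2\lambda/\delta^2$, and put
$$\Lambda=(1024L)^{\mathrm{ddim}},\qquad N=\lceil2\Lambda/\delta^2\rceil .$$
Then $L=2^{O(\mathrm{ddim}+q^2)}$ and $\Lambda,N\le f$.

**Algorithm 1** (pieces of the band $[r,R)$).

1. The active atoms and band edges form a forest. Root its trees and process them bottom-up. When the remaining subtree of an atom has more than $1/\delta$ atoms, ground that atom and detach the subtree. The components of the original forest without the grounded atoms are called *blocks*. Each has at most $1/\delta$ atoms.

2. Make every block without an exposed terminal a piece. In every other block, choose an exposed terminal as its *anchor*. The *radius* of such a block is the largest distance from its anchor to one of its terminals. These blocks and their anchors are *live* until they are grounded or put into a piece. Grounding a block means grounding all its atoms.

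3. Perform passes $i=0,1,2,\dots$, where pass $i$ uses
$$\sigma=\sigma_i=2^iK^3R\qquad\text{and}\qquad s=4L\sigma .$$
Stop after the first pass with $s\ge2W$. In a pass, visit the points $p\in Z_{s/2}$ one by one. If $B(p,s)$ contains at least $N$ live anchors, then *carve* at $p$:
   - (i) Ground every live block of radius greater than $\sigma$ that has an exposed terminal in $B(p,3s)$.
   - (ii) Among the $L$ rings $B(p,\rho+4\sigma)\setminus B(p,\rho)$ with $\rho\in\{s,s+4\sigma,\dots,2s-4\sigma\}$, choose one with the fewest live anchors. Ground the blocks of these anchors.
   - (iii) Form one piece from the live blocks whose anchors lie in $B(p,\rho)$, if there are any.

4. Form one piece from the remaining live blocks, if there are any.

*Proof of Lemma 4.1.*

**Property (a).** Pieces are unions of blocks, and no band edge joins two blocks.

**Property (b).** Consider a piece formed by a carve. Its blocks survived step (i) and have exposed anchors in $B(p,\rho)$, so their radii are at most $\sigma$. Hence the piece lies in $B(p,\rho+\sigma)\subseteq B(p,2s)$.

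A block that is still live after the carve is of one of two kinds. Either its radius is at most $\sigma$ and its anchor is outside $B(p,\rho+4\sigma)$, or it has no exposed terminal in $B(p,3s)$. In both cases its exposed terminals are outside $B(p,\rho+3\sigma)$, and so at distance more than $2\sigma>R$ from the piece. All later pieces consist of such blocks. The pieces of step 2 have no exposed terminals.

**Property (c).** A piece from pass $0$ has diameter at most $4s=16LK^4r$. We take $D=16LK^4$.

After a pass with parameter $s$, every ball $B(p,s)$ with $p\in Z_{s/2}$ has fewer than $N$ live anchors. These balls cover all anchors, since an exposed terminal is within distance $R+s/2\le s$ of $Z_{s/2}$. By Lemma 2.1, at most $\lambda$ points of $Z_{s/2}$ are within distance $5s$ of any given point. So every ball of radius $4s$ has at most $\lambda N$ live anchors. As $s$ doubles between passes, we get:
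$$\text{in every pass }i\ge1,\text{ each ball }B(p,2s)\text{ has at most }\lambda N\text{ live anchors.} \tag{4}$$
Pieces from these passes thus have at most $\lambda N/\delta\le f$ atoms. In the last pass $B(p,s)$ contains all points, so the piece of step 4 has fewer than $N$ blocks. The pieces of step 2 are single blocks.

**Property (d).** Let $b$ be the number of band edges. There are at most $2b$ active atoms, and hence at most $2b$ blocks. Step 1 grounds at most $2\delta b$ atoms. Each carve removes at least $N$ live blocks, so there are at most $2b/N$ carves.

*Blocks grounded in step (ii).* Sum the number of live anchors in $B(p,2s)$ over all carves. Pass $0$ contributes at most $2\lambda b$, because each anchor lies in at most $\lambda$ of its balls $B(p,2s)$. By (4), the other passes together contribute at most $\lambda N\cdot2b/N=2\lambda b$. The rings of a carve are disjoint subsets of $B(p,2s)$. So step (ii) grounds at most $4\lambda b/L\le2\delta^2b$ blocks in total.

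*Blocks grounded in step (i).* For each such block, choose an exposed terminal in $B(p,3s)$ as its witness. Assign the block to a point of $Z_{\sigma/8}$ within distance $R+\sigma/8\le\sigma/4$ of the witness. The net points used in one carve lie in $B(p,4s)$. By Lemma 2.1 there are at most $(256s/\sigma)^{\mathrm{ddim}}=\Lambda$ of them.

Within each carve, group the blocks assigned to the same net point into triples, leaving at most two per net point. Over all carves, at most $2\Lambda\cdot2b/N\le2\delta^2b$ blocks are left over.

Let $h_i$ be the number of triples formed in pass $i$. Their blocks are disjoint unions of atoms, are connected in $M_R\subseteq M_{\sigma_i}$, and have diameter greater than $\sigma_i$. The witnesses of a triple are pairwise within distance $\sigma_i/2$. Lemma 4.2 gives
$$h_i\le2\big(\mathrm{ex}(\sigma_i)-\mathrm{ex}(r)\big)/\sigma_i .$$

*Summation.* Each block has at most $1/\delta$ atoms, so
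$$g_j\le6\delta b+\frac3\delta\sum_ih_i .$$
Using $\delta R_j=\varepsilon r_j$ and $\sigma_i=2^iK^3R_j\le r_{j+i+4}$, we obtain
$$R_jg_j\le6\varepsilon\,r_jb+\frac6{\delta K^3}\sum_{i\ge0}2^{-i}\big(\mathrm{ex}(r_{j+i+4})-\mathrm{ex}(r_j)\big).$$
Now sum over $j$. Band edges are longer than $r_j$, and each belongs to one band, so the first terms sum to at most $6\varepsilon W$. For fixed $i$, the differences telescope within each residue class of $j$ modulo $i+4$, and so sum to at most $(i+4)W$. Since $\sum_{i\ge0}(i+4)2^{-i}=10$, the second terms sum to at most
$$\frac{60W}{\delta K^3}=\frac{60qW}{K^2}\le\varepsilon W .$$

**Time complexity.** The lists $\mathcal L_{r/2}$ identify the exposed terminals. Inverting the lists $\mathcal L_{s/2}$ gives the terminals in $B(p,3s)$ for every $p\in Z_{s/2}$, and each terminal occurs at most $f$ times. A pass therefore takes time $f\cdot(n+m)$. There are $O(\log n)$ passes, because $\sigma_0>W/n$. ∎

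## 5 Steiner Tree with Low-dimensional Steiner Points

We now prove Theorem 1.1. Only Section 5.2.2 uses $Z=Y$; the rest will be reused for $Z=X$.

### 5.1 Structural Lemmas

Fix a relevant band $j$ with $g=g_j$ grounded atoms, and let $G\subseteq X$ be their union. We view pieces as sets of terminals. A *connector* is a pair $xy$ with $x\in X$, $y\in Y$ and $\mathbf d(x,y)\le R$ whose endpoint in $Z$ belongs to $Z_{r/2}$. For a piece $P$, let $Y_P$ be the set of Steiner points that have a connector to $P$.

**Definition 5.1** (Local instance). The weighted graph $\Gamma_P$ has as required vertices the atoms of $P$ and a root $\star$, which stands for all grounded atoms. Its optional vertices are $Y_P$. It has three types of edges.

- **(E1)** Each connector $xy$ with $x\in P$ joins the atom of $x$ to $y$. For each $y\in Y_P$, a shortest connector between $y$ and $G$, if there is one, joins $y$ to $\star$. The weights are the lengths of the connectors.
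- **(E2)** Any two points of $Y_P$ within distance $R$ are joined by an edge whose weight is their distance.
- **(E3)** Each band edge $e$ with an endpoint in $P$ joins the corresponding required vertices, with weight $\mathrm{cost}(e)-r$. Each atom of $P$ is also joined to $\star$ with weight $R-r$.

By Lemma 4.1(a), every band edge leaving $P$ ends in $G$, so (E3) is well defined.

Let $T_P$ be a minimum Steiner tree of $\Gamma_P$. View its edges of types (E1) and (E2) as pairs of points of $X\cup Y$, and let $\widehat H_P$ be the family of connected components they form. Each component contains a terminal, because $T_P$ is connected, so these are links.

For a family $H$ of links with terminals in $P\cup G$, let $u^P_\tau(H)$ be the number of components of $M_\tau\cup H$ that are contained in $P$. Define
$$\mathrm{val}_P(H)=\mathrm{cost}(H)+\int_r^Ru_\tau^P(H)\,d\tau .$$

**Lemma 5.2.** *Let $H$ be a family of admissible links, each with all its terminals in $P\cup G$ and at least one in $P$. Then $\mathrm{val}_P(\widehat H_P)\le\mathrm{val}_P(H)$. If each link of $H$ has only one Steiner point, this also holds when the edges (E2) are omitted from $\Gamma_P$.*

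*Proof.* Let $H'$ be any family of links with terminals in $P\cup G$. In the graph of required vertices and (E3) edges, contract the vertices met by each link of $H'$. For $\tau\in[r,R)$, the edges of weight at most $\tau-r$ then form $u_\tau^P(H')+1$ components. The edges of weight at most $R-r$ form one component. By Fact 2.3, the cheapest completion of $H'$ by (E3) edges has weight $\int_r^Ru_\tau^P(H')\,d\tau$.

The (E3) edges of $T_P$ are a completion of $\widehat H_P$. So $\mathrm{val}_P(\widehat H_P)$ is at most the weight of $T_P$.

Now consider a link of $H$ and one of its terminals $x\in P$. Each of its Steiner points forms a connector with $x$, and so lies in $Y_P$. Each edge of the link is therefore represented in $\Gamma_P$ by an edge of type (E1) or (E2) of no larger weight. Type (E2) is not needed if the link has only one Steiner point. These edges and a cheapest completion of $H$ connect all required vertices. So the weight of $T_P$ is at most $\mathrm{val}_P(H)$. ∎

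**Lemma 5.3.** *Let $\widehat H_j=\bigcup_P\widehat H_P$. Every family $H$ of admissible links satisfies*
$$\mathrm{gain}_j(\widehat H_j)\ge\mathrm{gain}_j(H)-Rg .$$
*If each link of $H$ has only one Steiner point, this also holds when the edges (E2) are omitted.*

*Proof.* By Lemma 4.1(b), an admissible link meets at most one piece, and its other terminals lie in $G$. So $H$ splits into a family $H_0$ with all terminals in $G$ and, for each piece $P$, a family $H_P$ as in Lemma 5.2.

Let $\tau\in[r,R)$ and treat $G$ as one more hyperedge. By Lemma 4.1(a), the components of $M_\tau\cup H\cup\{G\}$ are the inactive atoms, the component containing $G$ if $G\ne\emptyset$, and $u_\tau^P(H_P)$ components inside each piece $P$. Hence
$$\sum_P\big(u^P_\tau(\emptyset)-u^P_\tau(H_P)\big)=\mathrm{rk}_\tau(H\cup\{G\})-\mathrm{rk}_\tau(\{G\}). \tag{5}$$
The right side is at least $\mathrm{rk}_\tau(H)-g$, by monotonicity and because $\mathrm{rk}_\tau(\{G\})\le g$.

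Identity (5) also holds for $\widehat H_j$ and its parts $\widehat H_P$. There the right side is at most $\mathrm{rk}_\tau(\widehat H_j)$, by submodularity. Integrating both bounds and applying Lemma 5.2 gives
$$
\begin{aligned}
\mathrm{gain}_j(\widehat H_j)&\ge\sum_P\big(\mathrm{val}_P(\emptyset)-\mathrm{val}_P(\widehat H_P)\big)\\
&\ge\sum_P\big(\mathrm{val}_P(\emptyset)-\mathrm{val}_P(H_P)\big)\ \ge\ \mathrm{gain}_j(H)-Rg .\qquad∎
\end{aligned}
$$

### 5.2 The Algorithm

**Algorithm 2** (given a skeleton $M$). Preprocess the instance as in Section 2.2. Then do the following for each of the $q$ shifts.

1. For each relevant band, compute the pieces with Algorithm 1.
2. For each piece $P$, compute a minimum Steiner tree of $\Gamma_P$ and extract $\widehat H_P$.
3. Combine the families $\widehat H_j$ into a Steiner tree as in Lemma 3.1.

Return the cheapest of the $q$ trees.

#### 5.2.1 Proof of Correctness

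Take the shift and the families $H_j$ of Lemma 3.3. By Lemmas 3.1, 5.3 and 4.1(d), the output costs at most
$$
\begin{aligned}
W-\sum_j\mathrm{gain}_j(\widehat H_j)&\le W-\sum_j\mathrm{gain}_j(H_j)+\sum_jR_jg_j\\
&\le(1+3\varepsilon)\,\mathrm{cost}(H^*)+9\varepsilon W .
\end{aligned}\tag{6}
$$
With $\mathrm{cost}(H^*)\le(1+\varepsilon)\,\mathrm{opt}$ and $W\le3\,\mathrm{opt}$, this is at most $(1+33\varepsilon)\,\mathrm{opt}$.

#### 5.2.2 Time Complexity

A minimum Steiner tree for $h$ required vertices, in a graph with $S$ vertices and edges in total, can be computed in time $O(3^hS\log S)$ [DW71, EMV87].

Let $Z=Y$ and fix a band. The connectors can be read from the lists $\mathcal L_{r/2}$, and there are at most $fn$ of them. So $\sum_P|Y_P|\le fn$. The shortest connectors to $G$ are computed once for all pieces. Each $y\in Y_P$ has at most $f$ edges of type (E2), found in $\mathcal L_{r/2}(y)$. Thus all graphs $\Gamma_P$ together have size at most $fn$ and are built in time $f\cdot(n+m)$.

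If a piece has at most $f$ atoms, we use the algorithm just cited. Otherwise its diameter is at most $Dr$, by Lemma 4.1(c). Then $Y_P\subseteq Z_{r/2}$ has diameter at most $(D+2K)r$, so $|Y_P|\le f$ by Lemma 2.1. In this case we try every subset of $Y_P$ and compute a minimum spanning tree on that subset and the required vertices.

Including Algorithm 1, one band takes time $2^f(n+m)\log(n+m)$. There are $q$ shifts and $O(\log n)$ bands per shift. Preprocessing and step 3 fit within the resulting bound. This proves Theorem 1.1. ∎

## 6 Steiner Tree with Low-dimensional Terminals

Now let $Z=X$. We first construct a skeleton and then run Algorithm 2.

### 6.1 Computing a Skeleton

Fix $x_0\in X$ and let $\Delta_0=\max_{x\in X}\mathbf d(x_0,x)\le\mathrm{opt}$. Let $\rho_0$ be the largest power of two not exceeding $\varepsilon\Delta_0/n$. Apply Lemma 2.2 to $X$ alone and replace $X$ by a $\rho_0$-net.

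Some optimal tree has fewer than $2n$ edges. Moving its terminals to the net shows that the optimum grows by at most $4n\rho_0\le4\varepsilon\,\mathrm{opt}$. Attaching the removed terminals at the end costs at most $n\rho_0\le\varepsilon\,\mathrm{opt}$. So we may assume that all distances in $X$ lie in $(\rho_0,2\Delta_0]$.

**Lemma 6.1.** *Under this assumption, a skeleton can be computed in time $f\cdot n\log^2n$.*

*Proof.* Apply Lemma 2.2 to $X$ with $\rho_{\min}=\varepsilon\rho_0/2$, and join each terminal to all points in its lists. This graph has at most $fn\log n$ edges.

For distinct $x,x'\in X$, let $\rho$ be the largest power of two not exceeding $\varepsilon\,\mathbf d(x,x')$, and let $p\in Z_\rho$ be within distance $\rho$ of $x'$. Then
$$\mathbf d(x,p)\le(1+\varepsilon)\,\mathbf d(x,x')\le3\rho/\varepsilon\le2K\rho .$$
So $p$ is in the lists of both $x$ and $x'$, and these two points are connected by edges of length at most $(1+\varepsilon)\mathbf d(x,x')$. A path in a minimum spanning tree minimizes the longest edge among all paths with the same ends. Hence a minimum spanning tree of the graph is a skeleton. ∎

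### 6.2 Proof of Theorem 1.2

**Correctness.** Part 1 follows from Section 5.2.1. For part 2, run Algorithm 2 without the edges (E2), and let $H^*$ be the second family of Theorem 2.5. A full link with at most three terminals has at most one Steiner point, and so do the links given by Lemma 3.3. Lemma 5.3 therefore still applies, and (6) bounds the cost by $(5/3+O(\varepsilon))\,\mathrm{opt}$.

**Time complexity.** Terminals in different atoms are at distance greater than $r/2$, because $M$ is a skeleton. By Lemma 2.1, a piece of diameter at most $Dr$ has at most $(8D)^{\mathrm{ddim}}\le f$ atoms. With Lemma 4.1(c), every piece has at most $f$ atoms, and we solve every $\Gamma_P$ by [DW71, EMV87].

Each Steiner point $y$ belongs to at most $f$ connectors, which are given by $\mathcal L_{r/2}(y)$. It therefore lies in at most $f$ sets $Y_P$. So one band has at most $f\cdot(n+m)$ edges of types (E1) and (E3). The edges (E2) are found by testing $\sum_P|Y_P|^2\le fm^2$ pairs. Summing over bands and shifts gives both running times. ∎

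## 7 Applications

### 7.1 Euclidean Steiner Tree in High Ambient Dimension

Continuous Steiner problems can be discretized by solving all subinstances with at most $k$ terminals; see [BD97] and [FGK24, Section 6]. We need only a near-linear number of these subinstances.

*Proof of Theorem 1.3.* With $Z=X$, the skeleton, the nets and the pieces depend only on $X$. We compute them as in Section 6.

Fix a band. Consider all sets $S\subseteq Z_{r/2}$ with $2\le|S|\le k$ and diameter at most $R$. Each is a subset of a list $\mathcal L_{r/2}(x)$, so there are at most $2^fn$ of them.

For each $S$ we compute a $(1+\varepsilon)$-approximate Euclidean Steiner tree $C_S$. Some optimal tree for $S$ has fewer than $2k$ edges and lies in the convex hull of $S$, which has dimension less than $k$. Take a grid of spacing $\varepsilon\operatorname{diam}(S)/(2k^2)$ in the affine hull. Moving the Steiner points to this grid adds at most $\varepsilon\operatorname{diam}(S)$ to the cost, and the cost is at least $\operatorname{diam}(S)$. Only $(k/\varepsilon)^{O(k)}\le2^f$ grid points are needed, so the exact algorithm finds $C_S$ in time $2^fd$. We regard $C_S$ as a link with terminal set $S$ and its own copies of its Steiner points.

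In $\Gamma_P$, replace $Y_P$ and the edges (E1) and (E2) by the trees $C_S$ for all $S\subseteq P\cup G$ that meet $P$. Terminals are identified with their atoms or with $\star$, as before. The proofs of Lemmas 5.2 and 5.3 now apply to any family of trees $C_S$ with terminals in active atoms. Indeed, such a tree meets at most one piece by Lemma 4.1(b), and all its edges are present in the local instance of that piece.

For the analysis, apply Lemma 3.3 with $Y$ being the Steiner points of an optimal Euclidean tree for $X$, and with $H^*$ the first family of Theorem 2.5. The resulting links have total cost at most $2\,\mathrm{cost}(H^*)\le3\,\mathrm{opt}$. Replace each of them by the tree $C_S$ on the same terminals. This changes no rank and adds at most $3\varepsilon\,\mathrm{opt}$ to the bound (6).

Each local instance has at most $f$ required vertices. Their total size is at most $2^fn$ per band, and a distance takes $O(d)$ time. The running time follows. ∎

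### 7.2 Steiner Trees of Polygonal Curves under Discrete Fréchet Distance

Let $\mathbb X_\ell^d$ be the set of polygonal curves with $\ell$ vertices in $\mathbb R^d$. We use the discrete Fréchet distance and identify curves at distance zero. In analogy with $(k,\ell)$-median, we connect given curves $X\subset\mathbb X_z^d$ using arbitrary Steiner curves from $\mathbb X_\ell^d$, where $\ell\le z$.

We use two facts from [DHPSY26, Section 9], the second of which goes back to [FFK23].

- The space $\mathbb X_\ell^d$ has doubling dimension $O(d\ell)$.
- Given $\pi\in\mathbb X_z^d$, $\rho>0$ and $\eta\in(0,1)$, one can compute a set $\mathcal S_{\pi,\rho,\eta}\subset\mathbb X_\ell^d$ of $O(1/\eta)^{d\ell}$ curves in time $O(1/\eta)^{d\ell}+O(dz\log z)$, such that every curve of $\mathbb X_\ell^d$ within distance $\rho$ of $\pi$ is within distance $\eta\rho$ of this set.

**Corollary 7.1.** *For $n$ curves in $\mathbb X_z^d$, a $(1+\varepsilon)$-approximate Steiner tree with Steiner curves from $\mathbb X_\ell^d$ can be computed in time $dz^2\big(O(n^2)+2^{2^t}\tilde O(n)\big)$, where $t=O(d^2\ell^2+d\ell/\varepsilon^2)$.*

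*Proof.* A distance takes $O(dz^2)$ time. Compute a minimum spanning tree of $X$, of cost $W$. Let $\eta=\varepsilon/(8k)$, and let $Y$ be the union of the sets $\mathcal S_{\pi,\rho,\eta}$ over all $\pi\in X$ and all powers of two $\rho\in[W/n,4W]$. Then $|Y|\le fn\log n$ and $\mathrm{ddim}(Y)=O(d\ell)$.

Take any Steiner tree $T$ of cost at most $W$ with Steiner curves from $\mathbb X_\ell^d$. Apply Theorem 2.5 to its vertices. After removing redundant links, we have fewer than $n$ links that connect $X$, of total cost at most $(1+\varepsilon)\,\mathrm{cost}(T)$.

For a link of cost $c$, let $\rho$ be the least of the above powers of two with $\rho\ge c$. Its Steiner curves are within distance $\rho$ of one of its terminals. Moving them to $Y$ therefore adds at most $4k\eta\rho\le\varepsilon\max\{c,W/n\}$ to its cost. Over all links this is $O(\varepsilon)W$, and $W\le2\,\mathrm{cost}(T)$. So restricting the Steiner curves to $Y$ loses a factor $1+O(\varepsilon)$, and Theorem 1.1 completes the proof. ∎
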